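# Recovering pairwise comparison matrices from their efficient weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blanquero, Carrizosa and Conde proved that a weight vector is efficient for a pairwise comparison matrix if and only if an associated digraph is strongly connected. We strengthen this criterion to a two-sided estimate. Let $A$ and $B$ be complete reciprocal matrices of order $N$. Let $h$ be the Hausdorff distance, in Hilbert's projective metric, between the vectors efficient for $A$ and the vectors passing the digraph test for $B$. Then $\delta/11\le h\le (N-1)\delta$, where $\delta=\max_{i,j}|\log(a_{ij}/b_{ij})|$. In particular, a complete matrix of any order is determined by its efficient set, which settles a problem of Furtado and Johnson.

For incomplete matrices on a given connected comparison graph, we identify exactly which entries are always determined, and prove the same bounds for them. Finally, we list all complete matrices whose efficient set is convex.

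**Keywords:** Analytic Hierarchy Process, Vector Optimization, Efficient weights, Stability, Convexity.

## 1 Introduction

A common way to assign weights $x_1,\dots,x_N$ to $N\ge2$ alternatives, used in the Analytic Hierarchy Process [11], starts from judgements $a_{ij}>0$ which estimate the ratios $x_i/x_j$ and satisfy $a_{ji}=1/a_{ij}$. Some pairs may be left uncompared, see e.g. [3]. We therefore fix a connected graph $H$ on $V=\{1,\dots,N\}$, write $i\sim j$ for adjacent vertices, and call $A=(a_{ij})_{i\sim j}$ a *reciprocal matrix on $H$*. It is *complete* if $H$ is the complete graph, and *consistent* if $a_{ij}=x_i/x_j$ for some $x$ and all $i\sim j$.

Fitting all the judgements at once is the vector-optimization problem

$$\min_{x\in\mathbb R^N_{++}}\left(\left|\frac{x_i}{x_j}-a_{ij}\right|\right)_{i\sim j}.\tag{$X_A$}$$

A positive vector is *efficient* if no other one lowers some objective without raising another. We denote the set of efficient vectors by $\mathcal E(A)$.

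For complete $A$, Blanquero, Carrizosa and Conde [1] showed that $x\in\mathcal E(A)$ if and only if the digraph with arcs $\{(i,j):x_i\ge a_{ij}x_j\}$ is strongly connected. Their theorem has led to an inductive construction of $\mathcal E(A)$ [6], a decomposition into convex cones indexed by Hamiltonian cycles [7, 12], and exact bounds on the ratios of efficient weights [9].

These results go from the matrix to the efficient set. Furtado and Johnson [9] took up the converse problem: does $\mathcal E(A)=\mathcal E(B)$ force $A=B$? They proved that it does for $N\le4$, under certain further sufficient conditions, and when both matrices are *simple perturbed*, i.e., differ from a consistent matrix in at most one reciprocal pair of entries. The difficulty is that the hyperplane $x_i=a_{ij}x_j$ need not carry a facet of $\mathcal E(A)$.

We solve this problem in quantitative form. Let $h$ be the Hausdorff distance, in Hilbert's projective metric, between $\mathcal E(A)$ and the set of vectors passing the digraph test for $B$. For complete matrices we prove

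$$\frac1{11}\max_{i,j}\left|\log\frac{a_{ij}}{b_{ij}}\right|\ \le\ h\ \le\ (N-1)\max_{i,j}\left|\log\frac{a_{ij}}{b_{ij}}\right|.\tag{1}$$

The criterion of [1] corresponds to $B=A$. The main point is the left inequality, whose constant does not depend on $N$. Theorem 8 treats every connected $H$, and shows that an entry can fail to be determined exactly when the ends of its edge disconnect the block of $H$ containing it.

Section 3 concerns complete matrices with convex efficient set. Convexity is known for simple perturbed matrices [4] and for matrices with just one Hamiltonian cycle product below one [7], which have order at most four [9]. We give the full list, which includes a further family of order five.

## 2 A two-sided test for efficiency

As in [1], we work with $y=\log x$. Given reciprocal matrices $A,B$ on $H$, put $\alpha_{ij}=\log a_{ij}$, $\beta_{ij}=\log b_{ij}$ and $\delta(A,B)=\max_{i\sim j}|\alpha_{ij}-\beta_{ij}|$. Paths and cycles are always simple, and $\alpha(P)$ is the sum of the $\alpha_{ij}$ along $P$.

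**Definition 1** *For $y\in\mathbb R^N$ and $i\sim j$, the residual of $(i,j)$ is*
$$r^A_{ij}(y)=y_i-y_j-\alpha_{ij}=-r^A_{ji}(y).$$
*The digraph $G_A(y)$ on $V$ has the arc $(i,j)$ when $i\sim j$ and $r^A_{ij}(y)\ge0$. We set*
$$Y_A=\{y\in\mathbb R^N: G_A(y)\text{ is strongly connected}\}.$$

An edge with zero residual is called *tight*, and gives arcs in both directions. Any spanning tree can be made tight by a suitable $y$, which then lies in $Y_A$, cf. [10, Remark 5]. Since $G_{A^T}(-y)$ is the reverse of $G_A(y)$, we also have $Y_{A^T}=-Y_A$.

Let $\|u\|=\max_iu_i-\min_iu_i$, so that $\|\log x-\log x'\|$ is Hilbert's projective distance. Thus $\|y-y'\|\le h$ means that every difference of two coordinates changes by at most $h$ from $y$ to $y'$. Define

$$h(A,B)=\max\Big\{\max_{y\in Y_A}\min_{y'\in Y_B}\|y-y'\|,\ \max_{y'\in Y_B}\min_{y\in Y_A}\|y-y'\|\Big\}.$$

These extrema are attained. Indeed, $Y_A$ is a finite union of closed polyhedra, invariant under the addition of constant vectors, and

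$$y_i-y_j\ge\alpha(P)\quad\text{for each directed path $P$ from $i$ to $j$ in }G_A(y).\tag{2}$$

Hence $Y_A$ is compact modulo constants.

We begin by controlling the displacement needed to make a vector efficient. For the computation of efficient dominating vectors by linear programming, see [2].

**Lemma 2** *For each $y\in\mathbb R^N$ there is $y'\in Y_A$ such that every $r^A_{ij}(y')$ lies between $0$ and $r^A_{ij}(y)$. If $y\in Y_B$, one can also ensure $\|y'-y\|\le(N-1)\delta(A,B)$.*

**Proof**
If $G_A(y)$ is not strongly connected, some nonempty proper set $S\subset V$ has no entering arc. The residuals $r^A_{pq}$ with $p\in S$, $q\notin S$, $p\sim q$ are then positive. Let $t$ be the least of them, and subtract $t$ from the coordinates in $S$. The residuals across the cut move towards zero without passing it, and the others do not change.

Tight edges stay tight, and a new tight edge joins two components of the graph of tight edges. So after at most $N-1$ such steps we reach a point $y'\in Y_A$.

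Suppose the initial point $y$ lies in $Y_B$. At each step, $G_B(y)$ has an arc $(q,p)$ entering the current set $S$, so $r^A_{pq}(y)\le\delta(A,B)$. This residual has only moved towards zero, whence $t\le\delta(A,B)$. Summing over the steps gives the bound. □

The criterion of [1] follows, on any connected graph. This extension is routine, cf. the direct proof for complete matrices in [8].

**Corollary 3** *$x\in\mathcal E(A)$ if and only if $\log x\in Y_A$.*

**Proof**
If $y=\log x\notin Y_A$, the vector $\exp y'$ given by Lemma 2 worsens no objective and improves at least one.

If $y\in Y_A$ and $x'$ is at least as good as $x$ in every objective, then $x'_i/x'_j\le x_i/x_j$ on each arc $(i,j)$ of $G_A(y)$. Thus $x'_i/x_i$ is nondecreasing along arcs, hence constant, and $x'$ improves no objective. □

In particular, $h(A,B)$ is the distance $h$ of the Introduction, and it vanishes exactly when $\mathcal E(A)=\mathcal E(B)$. To bound it from below, we need an operation that preserves efficiency.

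**Lemma 4** *Let $y\in Y_B$ and $i\in V$. There is $\hat y\in Y_B$ with*
$$\hat y_i=y_i,\qquad \hat y_k=\max\{y_k,\ y_i+\beta_{ki}\}\quad\text{for all }k\sim i.$$

**Proof**
First change only the neighbours of $i$, as prescribed. Each of them now has an arc to $i$. Each vertex that was actually raised has an arc from $i$, and each remaining vertex keeps all its entering arcs. Therefore every vertex is still reachable from $i$: use an old path from $i$, jumping directly to its last raised vertex if it has one.

Let $S$ be the set of vertices from which $i$ cannot be reached. It contains neither $i$ nor a neighbour of $i$, and no arc leaves it. If $S\ne\emptyset$, raise all its coordinates by the same amount until an edge across the cut becomes tight. No arc is lost, and $S$ becomes smaller. Repeating this gives $\hat y$. □

For $i\neq j$, put

$$L_{ij}(A)=\min_{y\in Y_A}(y_i-y_j),\qquad U_{ij}(A)=\max_{y\in Y_A}(y_i-y_j),\qquad c_{ij}(A)=\frac{L_{ij}(A)+U_{ij}(A)}2 .$$

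Clearly $c_{ji}=-c_{ij}$ and

$$|c_{ij}(A)-c_{ij}(B)|\le h(A,B).\tag{3}$$

We shall compare $\alpha_{ij}$ with the midpoint $c_{ij}(A)$ for edges $\{i,j\}$ satisfying the following condition.

**(C)** The set $W=V\setminus\{i,j\}$ induces a connected subgraph of $H$, and contains a neighbour of $i$ and a neighbour of $j$.

For such an edge, let $Z_A\subseteq\mathbb R^W$ be defined like $Y_A$, for the restriction of $A$ to $W$. For $z\in\mathbb R^W$ and $p\in\{i,j\}$, set

$$m_p(z)=\min_{k\in W,\,k\sim p}(z_k+\alpha_{pk}),\qquad M_p(z)=\max_{k\in W,\,k\sim p}(z_k+\alpha_{pk}).$$

These are the ends of the interval used in [5, 6] to extend an efficient vector by one coordinate. We measure the offset between the intervals of $i$ and $j$ by

$$\gamma_{ij}(A)=\max_{z\in Z_A}\max\big\{0,\ m_i(z)-m_j(z)-\alpha_{ij},\ M_i(z)-M_j(z)-\alpha_{ij}\big\}.$$

For complete matrices, the first part of the next lemma is essentially the path-product bound of Furtado and Johnson, see [9, Theorems 4 and 5].

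**Lemma 5**

1. *$L_{ij}(A)$ and $U_{ij}(A)$ are the least and the greatest value of $\alpha(P)$ over the paths $P$ from $i$ to $j$ in $H$.*
2. *If the edge $\{i,j\}$ satisfies (C), then $c_{ij}(A)-\alpha_{ij}\le\gamma_{ij}(A)$.*

**Proof**
By (2), $L_{ij}$ is at least the smallest path sum. Every path extends to a spanning tree, which can be made tight, so every path sum is a value of $y_i-y_j$ on $Y_A$. Since $U_{ij}=-L_{ji}$, Part 1 follows.

Assume (C), and let $P=(i,k,\dots,l,j)$ be a path through $W$, possibly with $k=l$. Extend its inner part to a spanning tree of $W$, and make this tree tight by some $z\in Z_A$. Then

$$\alpha(P)=(z_k+\alpha_{ik})-(z_l+\alpha_{jl})\ge m_i(z)-M_j(z).$$

Conversely, any $z\in Z_A$ extends to a point of $Y_A$ by $y_i=m_i(z)$, $y_j=M_j(z)$, because $i$ and $j$ are then joined to $W$ by tight edges. This gives the first of the following identities, and the second is obtained by exchanging $i$ and $j$:

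$$\alpha_{ij}-L_{ij}=\max_{z\in Z_A}\max\{0,\ M_j(z)-m_i(z)+\alpha_{ij}\},$$
$$U_{ij}-\alpha_{ij}=\max_{z\in Z_A}\max\{0,\ M_i(z)-m_j(z)-\alpha_{ij}\}.$$

At each $z\in Z_A$,

$$(M_i-m_j-\alpha_{ij})-(M_j-m_i+\alpha_{ij})=(M_i-M_j-\alpha_{ij})+(m_i-m_j-\alpha_{ij})\le2\gamma_{ij}(A).$$

Hence $U_{ij}-\alpha_{ij}\le\alpha_{ij}-L_{ij}+2\gamma_{ij}(A)$, which is Part 2. □

So the midpoint locates $\alpha_{ij}$ when the offsets are small. The central step is to show that a large offset makes a change of $\alpha_{ij}$ visible elsewhere in the efficient set.

**Lemma 6** *Let the edge $\{i,j\}$ satisfy (C), and let $h=h(A,B)$. If $\beta_{ij}-\alpha_{ij}>2h$, then $\gamma_{ij}(A)\le5h$.*

**Proof**
Throughout, $k$ ranges over the neighbours of $i$ in $W$. Suppose that some $z\in Z_A$ has

$$g:=m_i(z)-m_j(z)-\alpha_{ij}>5h.$$

Choose $s$ with $3h<s<g-2h$. Extend $z$ to $y^0$ by $y^0_j=m_j(z)$ and $y^0_i=y^0_j+\alpha_{ij}+s$. Then

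$$r^A_{ij}(y^0)=s>3h,\qquad r^A_{ki}(y^0)\ge g-s>2h.$$

In $G_A(y^0)$ the set $W$ is strongly connected, $j$ is joined to it by a tight edge, and the arcs $(k,i)$ and $(i,j)$ are present. Hence $y^0\in Y_A$.

Take $y^1\in Y_B$ with $\|y^1-y^0\|\le h$, so that $r^A_{ij}(y^1)>2h$ and $r^A_{ki}(y^1)>h$. Apply Lemma 4 to $y^1$ at the vertex $i$. The resulting point $y^2\in Y_B$ satisfies

$$r^A_{ij}(y^2)=\min\{r^A_{ij}(y^1),\ \beta_{ij}-\alpha_{ij}\}>2h,\qquad r^A_{ki}(y^2)>h,\qquad r^B_{ki}(y^2)\ge0.\tag{4}$$

Next take $y^3\in Y_A$ with $\|y^3-y^2\|\le h$. By (4), $r^A_{ij}(y^3)>0$ and $r^A_{ki}(y^3)>0$, so $(i,j)$ is the only arc leaving $i$ in $G_A(y^3)$. Lower the $i$-th coordinate until this arc is tight. No arc is lost, so the new point $y^4$ lies in $Y_A$.

Since $y^4_i=y^3_j+\alpha_{ij}$, we obtain from (4)

$$r^B_{ki}(y^4)=y^3_k-y^3_j-\alpha_{ij}-\beta_{ki}\ \ge\ r^B_{ki}(y^2)+r^A_{ij}(y^2)-h\ >\ h.$$

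Moreover, $r^B_{ji}(y^4)=\beta_{ij}-\alpha_{ij}>h$. Consequently, for every $y$ with $\|y-y^4\|\le h$, no arc leaves $i$ in $G_B(y)$. No such $y$ belongs to $Y_B$, which contradicts the definition of $h$.

Thus $m_i-m_j-\alpha_{ij}\le5h$ on $Z_A$. Now apply this conclusion to $A^T$, $B^T$ and the pair $(j,i)$. The hypothesis and $h$ are unchanged, $Z_A$ becomes $-Z_A$, and the new $m_p(-z)$ equals the old $-M_p(z)$. We get $M_i-M_j-\alpha_{ij}\le5h$ on $Z_A$ as well. □

Recall that a *block* of $H$ is a maximal connected subgraph with no cut vertex of its own. Each edge lies in exactly one block, and a path between two vertices of a block stays in that block.

**Definition 7** *An edge $\{i,j\}$ is separating if deleting the vertices $i$ and $j$ from its block leaves at least two components.*

Complete graphs, 3-connected graphs, cycles and trees have no separating edges. We can now prove the main result.

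**Theorem 8** *Let $H$ be a connected graph on $N\geq 2$ vertices.*

1. *For all reciprocal matrices $A,B$ on $H$,*
$$h(A,B)\le(N-1)\,\delta(A,B).$$
2. *If the edge $\{i,j\}$ is not separating, then for all reciprocal matrices $A,B$ on $H$,*
$$|\log a_{ij}-\log b_{ij}|\le11\,h(A,B).$$
3. *If the edge $\{i,j\}$ is separating, there are reciprocal matrices $A\ne B$ on $H$ which differ only on this edge and satisfy $\mathcal E(A)=\mathcal E(B)$.*

**Proof**
*Part 1* follows from Lemma 2, applied also with $A$ and $B$ exchanged.

*Part 2.* Let $K$ be the block containing $\{i,j\}$. The restriction of $Y_A$ to the coordinates of $K$ is exactly $Y_{A|K}$. One inclusion holds because paths between vertices of $K$ stay in $K$. For the other, extend a vector on $K$ by adding the remaining vertices one at a time, each along a tight edge. Restriction does not increase $\|\cdot\|$, so $h(A|K,B|K)\le h(A,B)$, and we may assume $H=K$. Write $h=h(A,B)$.

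If $K$ is a single edge, then $Y_A=\{y:y_i-y_j=\alpha_{ij}\}$, and $|\alpha_{ij}-\beta_{ij}|=h$.

Otherwise (C) holds. By symmetry assume $\Delta:=\beta_{ij}-\alpha_{ij}\ge0$. There is nothing to prove unless $\Delta>2h$. In that case Lemma 6 gives $\gamma_{ij}(A)\le5h$. Since $\alpha_{ji}-\beta_{ji}=\Delta$, it also gives $\gamma_{ji}(B)\le5h$. By Lemma 5 and (3),

$$\Delta=\big(c_{ji}(B)-\beta_{ji}\big)+\big(c_{ij}(B)-c_{ij}(A)\big)+\big(c_{ij}(A)-\alpha_{ij}\big)\le5h+h+5h.$$

*Part 3.* Let $K$ again be the block of the edge, and let $W_1,W_2$ be two components of $K-\{i,j\}$. Each is adjacent to both $i$ and $j$, since $K$ has no cut vertex. For $\theta\in[-1,1]$, define $A$ by

$$\alpha_{ij}=\theta,\qquad \alpha_{ik}=-1\quad(k\in W_1,\ k\sim i),\qquad \alpha_{ik}=1\quad(k\in W_2,\ k\sim i),$$

with $\alpha=0$ on all other edges. Let $y\in Y_A$. By Lemma 5, $|y_i-y_j|\le1$.

Let $\Gamma$ be the subdigraph of $G_A(y)$ on $W_1\cup\{i,j\}$, with the arcs between $i$ and $j$ removed. Give $i$ the level $y_i+1$, and every other vertex $k$ the level $y_k$. An edge underlying $\Gamma$ then carries the arc $(p,q)$ exactly when the level of $p$ is at least that of $q$. By strong connectivity of $G_A(y)$, each vertex of $W_1$ is reachable in $\Gamma$ from $\{i,j\}$, and can reach $\{i,j\}$ in $\Gamma$. As $y_j\le y_i+1$, the level of $i$ is therefore the highest one.

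Suppose $j$ were not reachable from $i$ in $\Gamma$. Every vertex reachable from $i$ could then reach $i$. It would thus have the highest level, and hence arcs to all its neighbours in $\Gamma$. Since the graph underlying $\Gamma$ is connected, $j$ would be reachable after all.

So $G_A(y)$ has a directed path from $i$ to $j$ through $W_1$. The same argument for $W_2$, where $i$ has level $y_i-1\le y_j$, gives a directed path from $j$ to $i$ through $W_2$. Thus $G_A(y)$ is strongly connected if and only if it is so without the arcs between $i$ and $j$. This condition does not involve $\theta$, so all values of $\theta$ give the same efficient set. □

**Corollary 9** *If $H$ has no separating edge, in particular if $H$ is complete, then (1) holds, with the maxima taken over $i\sim j$. In this case the following are equivalent for reciprocal matrices $A,B$ on $H$:*

1. *The vectors efficient for $A$ are exactly those $x$ for which $G_B(\log x)$ is strongly connected.*
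2. *$\mathcal E(A)=\mathcal E(B)$.*
3. *$A=B$.*

**Remark 10** For complete matrices, the factor $N-1$ is attained. Take $\alpha=0$, and let $\beta_{p,p+1}=1$ for $p<N$, with $\beta=0$ on the other edges. Then $\delta=1$, the set $Y_A$ consists of the constant vectors, and $(N,N-1,\dots,1)\in Y_B$.

We do not claim that $11$ is optimal, but it cannot be replaced by a number below $2$. Take $N=3$, $\alpha_{12}=\alpha_{23}=\alpha_{31}=-1$ and $B=A^T$, so that $\delta=2$. In the coordinates $(y_1-y_2,\,y_2-y_3,\,y_3-y_1)$, the seminorm $\|\cdot\|$ is the maximum norm, and $Y_A$ is the triangle whose vertices are the permutations of $(-1,-1,2)$. This vertex is at distance $1$ from $(0,-1,1)\in Y_B=-Y_A$. By symmetry and convexity, $h\le1$.

For complete matrices, the entries can also be read off explicitly.

**Theorem 11** *Let $A$ be complete, $N\ge3$ and $i\ne j$. If the boundary of $\mathcal E(A)$ contains a nonempty relatively open subset of a hyperplane $x_i=cx_j$, $c>0$, then $a_{ij}=c$. If there is no such $c$, then*
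$$a_{ij}=\left(\min_{x\in\mathcal E(A)}\frac{x_i}{x_j}\cdot\max_{x\in\mathcal E(A)}\frac{x_i}{x_j}\right)^{1/2}.$$

**Proof**
The digraph is locally constant off the hyperplanes $x_p=a_{pq}x_q$, so the boundary lies in their union. This proves the first assertion.

Suppose that $m_i(z)-m_j(z)>\alpha_{ij}$ for some $z\in Z_A$. Extend $z$ by $y_j=m_j(z)$ and $y_i=y_j+\alpha_{ij}$. Then $r^A_{ki}(y)>0$ for all $k\in W$, and $G_A(y)-i$ has a spanning tree directed away from $j$. Lower each $y_k$, $k\in W$, by $\varepsilon$ times its depth in this tree.

For small $\varepsilon>0$, all tree arcs and all arcs $(k,i)$, $k\in W$, have positive residual. Near the new point, the digraph is therefore strongly connected if $r^A_{ij}\ge0$, and has no arc leaving $i$ otherwise. So the boundary of $\mathcal E(A)$ contains a relatively open subset of $x_i=a_{ij}x_j$.

Exchanging $i$ and $j$, transposing, or both, we reach the same conclusion whenever $\gamma_{ij}(A)>0$ or $\gamma_{ji}(A)>0$. If there is no such boundary piece, both offsets vanish. Lemma 5, applied to $(i,j)$ and $(j,i)$, then gives $\alpha_{ij}=c_{ij}(A)$. □

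## 3 Convexity and efficiency

In this section $A$ is complete, and cycles have length at least three. Let $F_A$ be the digraph on $V$ formed by the arcs common to all $G_A(y)$, $y\in Y_A$. By Lemma 5,

$$(p,q)\in F_A\iff\alpha(C)\le0\ \text{ for every cycle $C$ traversing }(p,q).\tag{5}$$

Reversing a cycle changes the sign of its sum. Hence

$$\alpha(C)=0\ \text{ if $C$ traverses one arc of $F_A$ forwards and another backwards.}\tag{6}$$

A positive diagonal similarity $A\mapsto DAD^{-1}$ preserves cycle sums, and therefore $F_A$.

**Lemma 12** *Let $p,q$ be distinct elements of $X\subseteq V$. If all paths from $p$ to $q$ within $X$ have the same sum, then the restriction of $A$ to $X$ is consistent.*

**Proof**
Set $w_q=0$ and $w_k=\alpha_{kq}$ for $k\neq q$. Comparing the paths $(p,k,q)$ with $(p,q)$ gives $\alpha_{pk}=w_p-w_k$. The paths $(p,k,l,q)$ then give $\alpha_{kl}=w_k-w_l$. □

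For $a>1$, consider the circulant matrices

$$C_4(a)=\begin{pmatrix}1&a^{-1}&1&a\\ a&1&a^{-1}&1\\ 1&a&1&a^{-1}\\ a^{-1}&1&a&1\end{pmatrix},\qquad
C_5(a)=\begin{pmatrix}1&a^{-2}&a&a^{-1}&a^2\\ a^2&1&a^{-2}&a&a^{-1}\\ a^{-1}&a^2&1&a^{-2}&a\\ a&a^{-1}&a^2&1&a^{-2}\\ a^{-2}&a&a^{-1}&a^2&1\end{pmatrix}.$$

Up to relabelling, $C_4(2)$ is Example 12 of [7]. That paper also observes that a Hamiltonian cycle in $F_A$ suffices for statements 1 and 2 below.

**Theorem 13** *For a complete reciprocal matrix $A$, the following statements are equivalent:*

1. *$\mathcal E(A)$ is convex.*
2. *$Y_A$ is convex, i.e., $\mathcal E(A)$ is closed under weighted geometric means.*
3. *$F_A$ is strongly connected.*
4. *$A$ is simple perturbed (possibly consistent), or, up to relabelling and positive diagonal similarity, equals $C_4(a)$ or $C_5(a)$ for some $a>1$.*

**Proof**
All four statements hold if $A$ is consistent. Assume it is not, so that $N\ge3$.

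$(3\Rightarrow1,2)$ If $F_A$ is strongly connected, then

$$Y_A=\{y: r^A_{pq}(y)\ge0\ \text{ for all }(p,q)\in F_A\}.\tag{7}$$

These inequalities are linear both in $y$ and, written as $x_p\ge a_{pq}x_q$, in $x$.

$(1\Rightarrow3$ and $2\Rightarrow3)$ Let $Q$ be whichever of $\mathcal E(A)$ and $Y_A$ is assumed convex, and work in the corresponding domain, $\mathbb R^N_{++}$ or $\mathbb R^N$. In both, the equations $r^A_{pq}=0$ define hyperplanes. An inconsistent complete matrix has a Hamiltonian cycle with negative sum [7, Theorem 8]. Making the residuals along it equal, hence positive, shows that $Q$ has nonempty interior.

Let $w$ be a point of the domain outside $Q$. Choose an interior point $w^0$ of $Q$, on none of the hyperplanes, so that no point of the segment $[w^0,w)$ lies on two of them. This excludes only finitely many proper affine subspaces.

The last point $w^1$ of the segment in $Q$ is a boundary point different from $w$. It therefore lies on exactly one hyperplane $r^A_{pq}=0$, labelled so that $r^A_{pq}<0$ beyond $w^1$. Near $w^1$ the digraph depends only on the sign of $r^A_{pq}$, so no point of $Q$ near $w^1$ has $r^A_{pq}<0$. By convexity, no point of $Q$ has. Thus $(p,q)\in F_A$, and $w$ violates the corresponding inequality. This proves (7).

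If no arc of $F_A$ entered some nonempty proper set $S$, then by (7) we could raise the coordinates in $S$ indefinitely within $Y_A$. This contradicts compactness modulo constants.

$(3\Rightarrow4)$ Suppose first that $F_A$ contains two arcs $(i,p)$ and $(i,q)$ with the same tail. By (6), all paths from $p$ to $q$ avoiding $i$ have the same sum. By Lemma 12 and a diagonal similarity, we may assume $\alpha_{kl}=0$ for $k,l\ne i$.

Put $v_k=\alpha_{ik}$ for $k\neq i$, and let $T$ be the set of indices at which $v$ is minimal. Applying (5) to triangles shows that every arc of $F_A$ leaving $i$ ends in $T$. In particular $|T|\ge2$. Since $A$ is inconsistent, $T\cup\{i\}\ne V$. Some arc $(k,l)$ of $F_A$ therefore leaves $T\cup\{i\}$, and necessarily $k\in T$.

For distinct $k',l'\notin\{i,k,l\}$, the cycle $(i,k',k,l,l',i)$ and (5) give $v_{k'}\le v_{l'}$. So $v$ is constant outside $\{i,k,l\}$. That set contains an element of $T$, whence $T=V\setminus\{i,l\}$. Thus $A$ is simple perturbed.

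If there are no two such arcs, the strongly connected digraph $F_A$ is a Hamiltonian cycle. Label its arcs $(p,p+1)$, with indices modulo $N$. Every matrix of order three is simple perturbed, so let $N\ge4$. For distinct nonconsecutive $p,q$, statement (6) applies to every cycle

$$(p,\ p+1,\ \dots,\ q+1,\ q,\ p),\tag{8}$$

where the middle part is any path from $p+1$ to $q+1$ avoiding $p$ and $q$. By Lemma 12, $A$ is consistent on $V\setminus\{p,q\}$.

If $N\ge6$, the complement of any triple contains two nonconsecutive vertices. Every triple is then consistent, and so is $A$, contrary to our assumption.

Hence $N\in\{4,5\}$. By a diagonal similarity, arrange that $\alpha_{p,p+1}=-t$ for all $p$, where $t\ge0$ by (5). The cycles (8) of length four give $\alpha_{p+1,q+1}=\alpha_{pq}$, so $\alpha_{p,p+2}=s$ does not depend on $p$.

For $N=4$ we have $s=\alpha_{13}=-\alpha_{31}=-s$, so $s=0$. For $N=5$, consistency on $\{2,4,5\}$ gives $2s=t$. In both cases $t>0$, since $A$ is inconsistent. We obtain $C_4(e^t)$ and $C_5(e^{t/2})$, respectively.

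$(4\Rightarrow3)$ A simple perturbed matrix can be normalized so that $\alpha_{12}>0$ and $\alpha=0$ on all other edges. A cycle with positive sum must traverse $(1,2)$. By (5), $F_A$ contains $(2,1)$ and all arcs $(1,k)$ and $(k,2)$, $k\ge3$, so it is strongly connected.

For the circulants it suffices, by symmetry, to check that no path from $1$ to $2$ has sum below $\alpha_{12}$. We measure sums in units of $\log a$.

For $C_4(a)$ we have $\alpha_{12}=-1$. The paths $132$, $142$, $1342$, $1432$ have sums $1,1,-1,3$.

For $C_5(a)$ we have $\alpha_{12}=-2$ and $\alpha_{pq}\equiv-2(q-p)\pmod5$. Every path from $1$ to $2$ therefore has sum congruent to $-2$ modulo $5$. A path other than the single edge has at most four steps. Its first and last steps contribute at least $-1$ each, and the others at least $-2$ each. Its sum is thus at least $-6$, and by the congruence at least $-2$. □

**Corollary 14** *For $N\ge6$, a complete reciprocal matrix has a convex efficient set if and only if it differs from a consistent matrix in at most one reciprocal pair of entries.*
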